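# With Second-Order Stationary Lower Levels, Bilevel Optimization Pays for Negative Curvature, Not for Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

When the lower level of a bilevel problem is nonconvex, the follower can realistically promise only an approximate second-order stationary point (SOSP). Such points can jump as the leader moves, and the known bounds for differentiating through the follower's iterations are exponential in the inverse accuracy. We show that, up to polynomial factors in the inverse accuracies and logarithmic factors in the dimension, one parameter governs the worst-case cost: the largest number $k$ of negative eigenvalues of the lower-level Hessian.

We construct a follower that returns an approximate SOSP and induces a continuously differentiable, $\widetilde O(\sqrt k)$-Lipschitz hyperobjective with an unbiased, matrix-free hypergradient. The leader can then certify Goldstein stationarity with $\widetilde O(k^2)$ oracle calls. No convexity, Polyak–Łojasiewicz, Morse or strict-saddle condition is used.

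We also prove that both exponents are optimal over all followers. For one smooth lower level, every randomized rule for selecting approximate SOSPs, whatever its computational cost, has worst-case Lipschitz constant $\widetilde\Omega(\sqrt k)$. Every such rule also forces $\widetilde\Omega(k^2)$ queries to certify stationarity of the smoothed hyperobjective.

## 1 Introduction

Bilevel optimization (BLO) models hyperparameter tuning, data curation and meta-learning as

$$\min_{x\in\mathbb R^p,\;y\in\mathbb R^q} f(x,y)\qquad\text{subject to}\qquad y\in\arg\min_{y'}g(x,y').$$

Its theory is well developed for strongly convex $g(x,\cdot)$ [8, 12]. For nonconvex $g(x,\cdot)$, the constraint is intractable and has to be relaxed. Zhang, Yu, Velasquez, Bastian and Liu [22] argue that the relaxation should be second-order stationarity, since first-order stationarity admits saddle points. Their method, PROBE, finds an SOSP by perturbed gradient descent. It then moves the leader along an implicit hypergradient whose Hessian is augmented by $\mu I$. Perturbed gradient descent is almost dimension-free, so one may hope that the whole bilevel problem becomes so.

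The obstacle is that the selected SOSP need not depend continuously on $x$. Take $x,y\in\mathbb R^2$ and

$$f(x,y)=\sqrt{1+\|y\|^2},\qquad g(x,y)=\tfrac12\|y\|^2-2\sqrt{1+\|y\|^2}-\langle x,y\rangle. \tag{1}$$

All lower-level saddles are strict. Nevertheless, for $\mu\le 1/3$ the augmented hypergradient has norm above $1/2$ wherever the augmented Hessian is positive semidefinite (Appendix C). The upper-level conclusion of [22, Theorem 1] therefore needs further hypotheses.

This raises a more basic problem. Can SOSPs be selected so that the leader faces a well-conditioned objective, and at what cost? We determine how both the conditioning and the cost depend on dimension.

**Table 1.** Guarantees at lower-level accuracy $\epsilon$. Tildes hide polynomial factors in the inverse accuracies and $\log q$.

| Method | Extra lower-level structure | Lower-level guarantee | Upper-level cost |
|---|---|---|---|
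| Implicit differentiation [8, 12] | Strong convexity | Near-minimizer | Polynomial |
| Unrolling [21] | None | Some iterate is $\epsilon$-stationary | $\exp(O(\epsilon^{-2}))$ |
| PROBE [22] | Strict saddles | $\epsilon$-SOSP | Target may not exist, by (1) |
| **CANOE (Theorem 1)** | **None** | **$\epsilon$-SOSP** | $\widetilde O(k^2)$ |
| **Any follower (Theorem 2)** | **None** | **$\epsilon$-SOSP** | $\widetilde\Omega(k^2)$ |

Our contributions are as follows.

- **A differentiable second-order follower.** We add noise along directions of negative curvature. The resulting follower returns an approximate SOSP, and the leader's expected loss is $\widetilde O(\sqrt k)$-Lipschitz however large $p$ is.

- **An exact hypergradient.** The hypergradient equals a Hessian-augmented term plus an explicit likelihood-ratio term. This gives CANOE (Curvature-Aligned NOise Estimator), which has oracle complexity $\widetilde O(k^2)$.

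- **Lower bounds for every follower.** Neither $\sqrt k$ nor $k^2$ can be improved by any lower-level solver. In particular, although one SOSP can be found in almost dimension-free time, SOSPs cannot be selected with almost dimension-free stability.

## 2 Related Work

**1) Nonconvex lower levels.** Most hypergradient guarantees beyond strong convexity assume a Polyak–Łojasiewicz condition [6, 20] or a Morse-type condition [1, 3]. Chen, Xu and Zhang [6] also prove hardness for the exact hyperobjective.

Two works are closest to our model, because they let an algorithm define the follower. Jiang et al. [13] smooth the induced objective in all $p$ leader coordinates and analyze it through the geometry of the bifurcation set. Zhang and Razaviyayn [21] analyze unrolling under smoothness and gap assumptions like ours. Their bounds are exponential in $\epsilon^{-2}$ for general nonconvex lower levels. We know of no earlier lower bound on sensitivity that applies to every rule for selecting SOSPs.

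**2) Escaping saddle points.** Our escape argument adapts the coupling of Jin et al. [14, 15] to state-dependent noise. Our outer loop is the online-to-nonconvex conversion of Cutkosky, Mehta and Orabona [7].

**3) Differentiating unstable dynamics.** Hairer and Mattingly [10] absorb unstable perturbations into the noise and propagate only the stable ones. Ni's path-kernel method [17, 18] damps the pathwise derivative and compensates with a likelihood ratio, using isotropic noise. Our estimator builds on these ideas. The new ingredients are a Hessian-dependent noise covariance and a way to differentiate it without paying for the ambient dimension.

**4) Lower-bound techniques.** A square root of the dimension is the known price of randomly partitioning Euclidean space [5], and its square is the price of noisy derivative-free optimization [19]. We show that second-order stationarity forces analogous costs in smooth problems with exact derivatives. The proof uses random projection of a manifold [2, 16] and classical shadowing for expanding maps [4].

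## 3 Second-Order Stationary Followers

Write $z=(x,y)$, $H(z)=\nabla^2_{yy}g(z)$ and $B(z)=\nabla^2_{yx}g(z)\in\mathbb R^{q\times p}$. Norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Assumption 1.** The function $f$ is $C^1$, with $f\ge0$, $f(0,0)\le1$ and $\|\nabla f\|\le1$. The function $g$ is $C^3$, with
$$\|\nabla^2g\|\le1,\qquad \|\nabla^3g\|\le1,\qquad g(x,0)-\inf_yg(x,y)\le1\quad\text{for all }x.$$

Other finite constants reduce to these by rescaling $f$ and $g$.

**Definition 1 (Index).** For $1\le k\le q$, the function $g$ has *index at most $k$* if every $H(z)$ has at most $k$ negative eigenvalues.

This is a parameter and not a restriction, since $k=q$ is always allowed. A convex function plus an arbitrary smooth function of $k$ linear features of $y$ has index at most $k$.

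**Definition 2 (Follower).** A point $y$ is an *$\epsilon$-SOSP at $x$* if $\|\nabla_yg(x,y)\|\le\epsilon$ and $H(x,y)\succeq-\sqrt\epsilon I$. An *$(\epsilon,\zeta)$-follower* is a Markov kernel $x\mapsto Y(x)$ such that, for every $x$, the point $Y(x)$ is an $\epsilon$-SOSP with probability at least $1-\zeta$. It may depend on $g$ in any way, but it does not depend on $f$. Its *hyperobjective* is
$$\Phi(x)=\mathbb E f(x,Y(x)).$$

Thus $\Phi$ is the expected validation loss of the trained model. For an arbitrary follower it can be discontinuous, or locally constant for trivial reasons. To compare all followers, we also use
$$\Phi^s(x)=\mathbb E\,\Phi(x+s\theta),\qquad\theta\sim N(0,I_p/p),\qquad\Phi^0=\Phi.$$

**Definition 3 (Certificate).** A *$\delta$-certificate* is a finite list $x_1,\dots,x_l$ of points within distance $\delta$ of $x_1$. Its *residual for $\Phi^s$* is $\|\frac1l\sum_i\nabla\Phi^s(x_i)\|$.

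A residual of at most $\eta$ witnesses that $x_1$ is $(\delta,\eta)$-stationary in Goldstein's sense [7, 9].

An *oracle call* returns one of $f$, $\nabla f$, $\nabla g$, a Hessian-vector product of $g$, or a contraction $\nabla_z\langle u,H(z)u'\rangle$. Under automatic differentiation, each costs a constant number of gradient evaluations.

## 4 The Proposed CANOE Algorithm

> **Question.** Augmenting the Hessian stabilizes the hypergradient but biases it. Can the bias be removed exactly, without exponential variance and without a polynomial dependence on $p$ or $q$?

**1) Basic idea.** A gradient step amplifies perturbations only along directions of negative curvature. We damp the derivative in those directions alone. The follower injects noise in the same directions, so the damping can be undone by shifting that noise.

**2) The follower (inner loop).** For $\epsilon,\zeta\in(0,1)$ and a large absolute constant $C_0$, set
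$$T=\Big\lceil \frac{C_0}{\epsilon^{2}\zeta}\log^4\frac{2q}{\epsilon\zeta}\Big\rceil,\quad m=\lceil2T^2\log(10q)\rceil,\quad\Lambda=4m^3,\quad\sigma=\frac1{\Lambda T^2\sqrt k}.$$
For $\lambda\in[-1,1]$, define the polynomial
$$P_a(\lambda)=\Pr\big[\mathrm{Bin}(m,\tfrac{1-\lambda}2)\ge m\tfrac{1+a}2\big].$$
It has degree at most $m$ and approximates the indicator of $\lambda<-a$. Put
$$Q(z)=P_{2/T}(H(z)),\qquad R(z)=P_{4/T}(H(z)),\qquad S(z)=R(z)^2.$$
A subscript $t$ denotes evaluation at $z_t=(x,y_t)$.

> **Algorithm 1 (follower).** Draw $K$ uniformly from $\{T,\dots,2T-1\}$ and set $y_0=0$. With independent $\xi_t,\xi_t'\sim N(0,I_q)$, iterate
> $$y_{t+1}=y_t-\tfrac12\nabla_yg(z_t)+n_t,\qquad n_t=\sigma\big(S_t\xi_t+q^{-1/2}\xi_t'\big).$$
> Return $Y(x)=y_K$.

**3) The hypergradient.** Let $b_t=Q_t\xi_t+\sqrt q\,(I-Q_t)S_t\xi_t'$. Define $J_t\in\mathbb R^{q\times p}$ by $J_0=0$ and
$$J_{t+1}v=\big(I-\tfrac12H_t-S_t^2\big)J_tv-\tfrac12B_tv+\sigma\,DS(z_t)[(v,J_tv)]\,b_t. \tag{2}$$
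The estimator is
$$G(x)=\nabla_xf(z_K)+J_K^\top\nabla_yf(z_K)+\frac{f(z_K)-f(x,0)}{\sigma}\sum_{t<K}J_t^\top S_t\xi_t. \tag{3}$$

If we freeze the coefficients and drop the last term of (2), its fixed points satisfy $(H+2S^2)J=-B$. The first two terms of (3) are therefore an unrolled form of the augmented hypergradient of [22], with $2S^2$ in place of $\mu I$. The third term is what augmentation loses.

Ordinary differentiation would put $\xi_t$, of norm about $\sqrt q$, in the last term of (2). Using $b_t$ preserves the expectation and reduces this norm to about $\sqrt k$.

**4) The leader (outer loop).** Let $\Gamma^2\ge1$ and $\Phi_{\max}\ge1$ be the bounds on $\mathbb E\|G\|^2$ and $\Phi^s(0)$ from Appendix A.

> **Algorithm 2 (CANOE).** Set $x=0$, $l=\lceil16\Gamma^2/\eta^2\rceil$ and $M=\lceil2\Phi_{\max}/(\delta\eta)\rceil$. In each of $M$ rounds, set $d_1=0$ and do the following for $i=1,\dots,l$:
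> 1. Draw $x_i$ uniformly from the segment $[x,x+d_i]$, then set $x\leftarrow x+d_i$.
> 2. Sample $G_i=G(x_i+s\theta_i)$ with a fresh $\theta_i\sim N(0,I_p/p)$.
> 3. Let $d_{i+1}$ be the projection of $d_i-\delta G_i/(\Gamma l^{3/2})$ onto the ball of radius $\delta/l$.
>
> Return the list $x_1,\dots,x_l$ from a uniformly random round.

## 5 Finite-Time Convergence Analysis of CANOE

**Theorem 1.** *Suppose Assumption 1 holds and $g$ has index at most $k$. There is a quantity $\mathcal P$, polynomial in $1/\epsilon$, $1/\zeta$ and $\log(2q)$ and independent of $p$ and $k$, such that:*

*(a) Algorithm 1 is an $(\epsilon,\zeta)$-follower.*

*(b) Its hyperobjective is $C^1$, and $\|\nabla\Phi\|\le\mathcal P\sqrt k$.*

*(c) $\mathbb EG(x)=\nabla\Phi(x)$ and $\mathbb E\|G(x)\|^2\le\mathcal Pk^2$. One sample costs at most $\mathcal P$ oracle calls.*

*(d) For all $\delta,\eta\in(0,1]$ and $s\in[0,1]$, Algorithm 2 returns a $\delta$-certificate whose expected residual for $\Phi^s$ is at most $\eta$. It uses at most $\mathcal Pk^2/(\delta\eta^3)$ oracle calls.*

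*Proof sketch.* The full proof is in Appendix A.

- **Step 1) Filtering the spectrum.** The matrices $Q$ and $S$ have squared Frobenius norm at most $2k$, and $\|I-H/2-S^2\|\le1+3/T$.
- **Step 2) Escaping saddles.** The noise is too small to spoil descent, and its isotropic part separates coupled trajectories near a strict saddle.
- **Step 3) Differentiating.** Gaussian integration by parts gives (3). Since $(1+3/T)^{2T}$ is bounded, all moments are polynomial.

Two remarks follow. **First**, the proof only counts eigenvalues below $-1/T$. Any number of slightly negative eigenvalues is therefore harmless. In particular, a bounded trace of the negative part of $H$ gives almost dimension-free complexity. **Second**, the degree of $\mathcal P$ is large, and we have not optimized it. Our optimality claims concern $k$.

## 6 Lower Bounds for Every Follower

**Theorem 2.** *There are absolute constants $c,C>0$ and $\delta,\zeta\in(0,1)$ with the following property. For every sufficiently large $p$, there is a $C^\infty$ function $g$ on $\mathbb R^p\times\mathbb R^q$, with $q\le Cp\log^2p$, that satisfies Assumption 1. Put $\epsilon=(\log p)^{-C}$ and fix any $(\epsilon,\zeta)$-follower for $g$.*

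*(a) For some $f$, there are $x\ne x'$ with $|\Phi(x)-\Phi(x')|\ge c\sqrt p\,\|x-x'\|$.*

*(b) Consider any randomized algorithm that queries $f$ at most $p^2$ times and returns a $\delta$-certificate. For some $f$, its expected residual for $\Phi^\delta$ is at least $c/\sqrt{\log p}$. This holds even if the algorithm knows $g$ and the follower, and each query returns the value and all derivatives of $f$.*

*In both parts, $f$ is $C^\infty$, satisfies Assumption 1, and has $\|\nabla^2f\|\le1$.*

*Proof sketch.* The full proof is in Appendix B.

- **Step 1) Embedding a torus.** We embed the $p$-dimensional torus in a ball of constant radius, with dimension-free derivative bounds.
- **Step 2) Forcing a commitment.** We build $g$ so that every approximate SOSP encodes an approximate orbit of the doubling map. This orbit specifies, to very high precision, a point $U$ near $x$.
- **Step 3) Reading the commitment.** Rapidly oscillating functions of $U$ are well-conditioned functions of $y$. A cosine gives (a), and a weak signal hidden in fine-scale noise gives (b).

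The hard instance has index at most $k=q$. The lower bounds are therefore $\Omega(\sqrt k/\log k)$ and $\Omega(k^2/\log^4k)$. At the same accuracies, Theorem 1 with $s=\delta$ gives $\sqrt k\operatorname{polylog}k$ and $k^2\operatorname{polylog}k$. Hence **the exponents $1/2$ and $2$ are optimal**.

Theorem 2 concerns followers that train without seeing $f$. It does not address optimistic reformulations, in which the leader also chooses $y$.

## 7 Conclusion

Second-order stationarity is compatible with an exact hypergradient and polynomial complexity for general smooth nonconvex lower levels. The price is $\sqrt k$ in sensitivity and $k^2$ in queries, and no lower-level solver avoids it in the worst case. The optimal exponents in $\epsilon$ and $\zeta$ remain open. Our lower bound uses the Hessian condition directly, and we do not know whether it extends to followers that promise only first-order stationarity.

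## References

[1] M. Arbel, J. Mairal. Non-convex bilevel games with critical point selection maps. NeurIPS, 2022.

[2] R. Baraniuk, M. Wakin. Random projections of smooth manifolds. Found. Comput. Math., 2009.

[3] J. Bolte, Q.-T. Le, E. Pauwels, S. Vaiter. Bilevel gradient methods and the Morse parametric qualification condition. arXiv:2502.09074.

[4] M. Brin, G. Stuck. *Introduction to Dynamical Systems*. Cambridge University Press, 2002.

[5] M. Charikar, C. Chekuri, A. Goel, S. Guha, S. Plotkin. Approximating a finite metric by a small number of tree metrics. FOCS, 1998.

[6] L. Chen, J. Xu, J. Zhang. On finding small hyper-gradients in bilevel optimization: Hardness results and improved analysis. COLT, 2024.

[7] A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.

[8] S. Ghadimi, M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246.

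[9] A. Goldstein. Optimization of Lipschitz continuous functions. Math. Program., 1977.

[10] M. Hairer, J. Mattingly. Ergodicity of the 2D Navier–Stokes equations with degenerate stochastic forcing. Ann. Math., 2006.

[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.

[12] K. Ji, J. Yang, Y. Liang. Bilevel optimization: Convergence analysis and enhanced design. ICML, 2021.

[13] X. Jiang, J. Li, J. Bi, M. Hong, S. Zhang. A correspondence-driven approach for bilevel decision-making with nonconvex lower-level problems. arXiv:2509.01148.

[14] C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. ICML, 2017.

[15] C. Jin, P. Netrapalli, R. Ge, S. Kakade, M. Jordan. On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points. JACM, 2021.

[16] W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. Contemp. Math., 1984.

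[17] A. Ni. Path-kernel method for differentiating unstable diffusions. arXiv:2503.00718.

[18] A. Ni. Adjoint path-kernel method for backpropagation and data assimilation in unstable diffusions. arXiv:2507.21497.

[19] O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. COLT, 2013.

[20] H. Shen, T. Chen. On penalty-based bilevel gradient descent method. ICML, 2023.

[21] Y. Zhang, M. Razaviyayn. Finite-inner-loop analysis for bilevel optimization. arXiv:2612.06854.

[22] Z. Zhang, M. Yu, A. Velasquez, N. D. Bastian, J. Liu. To solve bilevel optimization with nonconvex lower levels, we need second-order stationarity. arXiv:2609.30501.

## Appendix A: Proof of Theorem 1

### Part A. The filters

**Lemma 1.** *For all $z,z'$:*

1. *$\|Q\|_F^2,\|R\|_F^2,\|S\|_F^2\le2k$, and $q\|(I-Q)S\|_F^2\le1$.*
2. *$\|I-H/2-S^2\|\le1+3/T$.*
3. *$\|S(z)-S(z')\|\le\Lambda\|z-z'\|$ and $\|S(z)-S(z')\|_F\le\Lambda\sqrt{2k}\,\|z-z'\|$.*

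*Proof.* Let $\kappa=1/(10q)$. The polynomial $P_a$ maps $[-1,1]$ into $[0,1]$. By Hoeffding's inequality [11], $P_a(\lambda)\le\kappa$ for $\lambda\ge-a+1/T$, and $P_a(\lambda)\ge1-\kappa$ for $\lambda\le-a-1/T$.

Consequently, all but $k$ eigenvalues of each of $Q,R,S$ are at most $\kappa$. Every eigenvalue of $(I-Q)S$ is also at most $\kappa$: the first factor is small for $\lambda\le-3/T$, and the second for $\lambda\ge-3/T$. This proves item 1.

The eigenvalues of $I-H/2-S^2$ are at least $-1/2$. They are at most $1+5/(2T)$ when $\lambda\ge-5/T$, and at most $3/2-0.9^4<1$ otherwise. This proves item 2.

Let $\mathsf T_j,\mathsf U_j$ be the Chebyshev polynomials of the first and second kind. For symmetric $A,A'$ of norm at most one, their recurrence gives
$$\mathsf T_j(A)-\mathsf T_j(A')=\mathsf U_{j-1}(A)(A-A')+2\sum_{i=1}^{j-1}\mathsf U_{j-1-i}(A)(A-A')\mathsf T_i(A').$$
Since $\|\mathsf U_i(A)\|\le i+1$, this has norm at most $j^2\|A-A'\|$. The Chebyshev coefficients of $P_a$ have absolute value at most $2$, so $R$ is $2m^3$-Lipschitz. Item 3 follows from $S-S'=R(R-R')+(R-R')R'$ and item 1. ∎

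Conditionally on the past, the vectors $b_t$, $S_t\xi_t$ and $n_t/\sigma$ are centered Gaussians with mean squared norm at most $3k$. Their conditional $L^4$ norms are therefore at most $C\sqrt k$.

### Part B. Second-order stationarity

For the analysis, run the iteration for $3T$ steps. Write $\nabla_t=\nabla_yg(z_t)$. Smoothness gives
$$g(z_{t+1})\le g(z_t)+\langle\nabla_t,y_{t+1}-y_t\rangle+\|y_{t+1}-y_t\|^2=g(z_t)-\tfrac14\|\nabla_t\|^2+\|n_t\|^2.$$
Let $\mathcal N=\sum_{t<3T}\|n_t\|^2$, so that $\|\mathcal N\|_{L^2}\le CT\sigma^2k\le C$. The gap assumption yields
$$\sum_{t<3T}\|\nabla_t\|^2\le4+4\mathcal N,\qquad\sum_{t<3T}\|y_{t+1}-y_t\|^2\le2+4\mathcal N. \tag{4}$$
By Cauchy–Schwarz,
$$\|y_t\|_{L^4}\le C\sqrt T\qquad(t\le3T). \tag{5}$$

Set $\tau=\lceil1+3\epsilon^{-1/2}\log(2\sqrt q/\sigma)\rceil$. Since $k\le q$, we have $\tau\le C\epsilon^{-1/2}\log(qT)$. Choosing $C_0$ large therefore makes $T\ge8\tau$, and makes $\zeta T/(\tau^4+\epsilon^{-2})$ exceed any prescribed constant.

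**Lemma 2.** *If $\lambda_{\min}(H(x,y))\le-\sqrt\epsilon$, the iteration started at $y$ leaves the ball of radius $1/(4\tau)$ about $y$ within $\tau$ steps with probability at least $1/4$.*

*Proof.* Let $e$ be a unit eigenvector for the smallest eigenvalue, and let $A=I-H(x,y)/2$. Then $Ae=\alpha e$, where $\alpha=\|A\|\ge1+\sqrt\epsilon/2$.

Couple two runs $y_i,\tilde y_i$ by reflecting $\xi_0'$ across $e^\perp$ and sharing all other noise. Their difference $d_i$ satisfies $d_1=2\sigma q^{-1/2}\langle\xi_0',e\rangle e$. Thus $\|d_1\|\ge\sigma/\sqrt q$ with probability at least $0.6$.

By Lemma 1, the vector $\sigma(S(x,y_i)-S(x,\tilde y_i))\xi_i$ has conditional mean squared norm at most $2T^{-4}\|d_i\|^2$. By Markov's inequality, its norm is at most $\|d_i\|/T$ for all $1\le i<\tau$, except with probability $2\tau/T^2\le0.1$.

Suppose both events hold and both runs stay in the ball. Hessian Lipschitzness gives
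$$d_{i+1}=Ad_i+r_i,\qquad\|r_i\|\le\Big(\frac1{8\tau}+\frac1T\Big)\|d_i\|\le\frac{\|d_i\|}{4\tau}.$$
Hence $\|d_i\|\le2\alpha^{i-1}\|d_1\|$ for $i\le\tau$, and
$$\|d_\tau-\alpha^{\tau-1}d_1\|\le\sum_{i=1}^{\tau-1}\alpha^{\tau-1-i}\|r_i\|\le\tfrac12\alpha^{\tau-1}\|d_1\|.$$
Since $\log\alpha\ge\sqrt\epsilon/3$, we get $\|d_\tau\|\ge\alpha^{\tau-1}\sigma/(2\sqrt q)\ge1$. This exceeds the diameter of the ball. So at least one run leaves with probability at least $1/2$, and the two runs have the same law. ∎

Leaving the ball makes the sum of $\tau$ consecutive squared steps at least $1/(16\tau^3)$. Each step belongs to at most $\tau$ such windows. The Markov property and (4) now give
$$\sum_{t=T}^{2T-1}\Pr[\lambda_{\min}(H_t)<-\sqrt\epsilon]\le C\tau^4,\qquad\sum_{t=T}^{2T-1}\Pr[\|\nabla_t\|>\epsilon]\le C\epsilon^{-2}.$$
Dividing by $T$ proves (a).

### Part C. Unbiasedness

Fix $K$, and define $V_t(x,y)=\mathbb E[f(x,y_K)\mid y_t=y]$. One step of the iteration is $C^1$ in $z$, with derivative bounded by $2+\sigma\Lambda\|\xi_t\|$. Backward induction and dominated convergence show that each $V_t$ is $C^1$ with bounded gradient, and that we may differentiate under the expectation.

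Fix $v\in\mathbb R^p$. Put $j_t=J_tv$ and $D_t=\mathbb E\langle\nabla V_t(z_t),(v,j_t)\rangle$. Then $D_0$ is the derivative of $\mathbb Ef(x,y_K)$ in direction $v$. With $\dot S_t=DS(z_t)[(v,j_t)]$, the chain rule gives
$$D_t=\mathbb E\Big\langle\nabla V_{t+1}(z_{t+1}),\big(v,\;(I-\tfrac12H_t)j_t-\tfrac12B_tv+\sigma\dot S_t\xi_t\big)\Big\rangle.$$

Condition on the past. Then $\dot S_t$ is fixed, $z_{t+1}$ is a function of $n_t$, and
$$\mathbb E[b_tn_t^\top]=\sigma\big(Q_tS_t+(I-Q_t)S_t\big)=\sigma S_t=\mathbb E[\xi_tn_t^\top].$$
By joint Gaussianity, the centered vector $\xi_t-b_t$ is independent of $n_t$. We may therefore replace $\xi_t$ by $b_t$ in the formula for $D_t$. Comparing with (2),
$$D_t=D_{t+1}+\mathbb E\langle\nabla_yV_{t+1}(z_{t+1}),S_t^2j_t\rangle.$$

Gaussian integration by parts in $\xi_t$, in the direction $S_tj_t/\sigma$, shows that the last term equals
$$\sigma^{-1}\mathbb E\big[V_{t+1}(z_{t+1})\langle S_t\xi_t,j_t\rangle\big]=\sigma^{-1}\mathbb E\big[(f(z_K)-f(x,0))\langle S_t\xi_t,j_t\rangle\big].$$
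Here we used the tower property and the fact that $\langle S_t\xi_t,j_t\rangle$ has mean zero. Summing over $t<K$ and averaging over $K$ proves that $\Phi$ is $C^1$ and $\mathbb EG=\nabla\Phi$.

### Part D. Moments and cost

Again fix $K$, and let $a_t=1+\|J_t\|$. Lemma 1 and (2) give
$$a_{t+1}\le\big(1+3/T+\sigma\Lambda\|b_t\|\big)a_t+\tfrac12.$$
Since $\sigma\Lambda\sqrt k=T^{-2}$, conditioning on the past yields $\|a_{t+1}\|_{L^4}\le(1+C/T)\|a_t\|_{L^4}+1/2$. Hence $\|a_t\|_{L^4}\le CT$ for $t\le2T$.

We have $|f(z_K)-f(x,0)|\le\|y_K\|$. Hölder's inequality and (5) give
$$\|G\|_{L^2}\le CT+\sigma^{-1}\|y_K\|_{L^4}\sum_{t<K}C\sqrt k\,\|a_t\|_{L^4}\le C\Lambda T^{9/2}k=:\Gamma.$$

For a fixed unit vector $v$, the terms $\langle S_t\xi_t,J_tv\rangle$ are martingale differences with variance at most $\mathbb Ea_t^2$. Therefore
$$|\langle\nabla\Phi(x),v\rangle|\le CT+C\sigma^{-1}\sqrt T\,T^{3/2}\le C\Lambda T^4\sqrt k.$$
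This proves (b).

To compute $G$, write (2) as $J_{t+1}=\mathcal A_tJ_t+\mathcal C_t$ and (3) as $G=\nabla_xf(z_K)+\sum_{t\le K}J_t^\top w_t$. Set $\lambda_K=w_K$ and $\lambda_t=\mathcal A_t^\top\lambda_{t+1}+w_t$. Then
$$G=\nabla_xf(z_K)+\sum_{t<K}\mathcal C_t^\top\lambda_{t+1}.$$
Each step requires $O(m)$ Hessian-vector products and the gradient of $z\mapsto\langle\lambda_{t+1},S(z)b_t\rangle$, with both vectors held fixed. Reverse differentiation of Horner's rule obtains this gradient in $O(m)$ oracle calls. One sample thus costs $O(Tm)$ calls, which completes (c).

### Part E. The outer loop

We include the argument of [7]. By (5), $\Phi^s(0)\le\Phi_{\max}:=C\sqrt T$, and $\Phi^s\ge0$ everywhere. The path in one round has length at most $\delta$, so its points form a $\delta$-certificate.

Because $x_i$ is uniform on its segment, the expected change of $\Phi^s$ over a round is $\mathbb E\sum_i\langle G_i,d_i\rangle$. With step size $\beta=\delta/(\Gamma l^{3/2})$, projected online gradient descent satisfies, for every $\|u\|\le\delta/l$,
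$$\sum_i\langle G_i,d_i-u\rangle\le\frac{\delta^2}{2\beta l^2}+\frac\beta2\sum_i\|G_i\|^2.$$
The right side has expectation at most $\delta\Gamma/\sqrt l$.

Choose $u$ of length $\delta/l$ opposite to $\sum_i\nabla\Phi^s(x_i)$. Since $\mathbb E\|\sum_i(G_i-\nabla\Phi^s(x_i))\|\le\Gamma\sqrt l$, the expected change over the round is at most
$$-\delta\,\mathbb E[\text{residual}]+2\delta\Gamma/\sqrt l.$$
Summing over rounds bounds the expected residual of a random round by $\Phi_{\max}/(\delta M)+2\Gamma/\sqrt l\le\eta$. The total cost is $O(MlTm)$, which proves (d). ∎

## Appendix B: Proof of Theorem 2

Let $\mathbb T^p=(\mathbb R/2\pi\mathbb Z)^p$, with its Euclidean distance $d$. The construction has a small parameter $r$. We will choose $\delta$ first, then $r$ and $\zeta$, all as absolute constants. The constants in the error estimates do not depend on these choices.

### Part A. A torus with dimension-free geometry

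**Lemma 3.** *For some $N$ with $p\log p\le N\le Cp\log p$, there is a smooth map $\Psi:\mathbb T^p\to\mathbb R^N$ such that*
$$\|D^j\Psi\|\le C\ \ (0\le j\le4),\qquad\|D\Psi(u)v\|\ge\tfrac14\|v\|,\qquad\|\Psi(u)-\Psi(u')\|\ge c\min\{d(u,u'),1\}.$$

*Proof.* Let $\Theta(u)=\bigotimes_{i=1}^p2^{-1/2}(1,\cos u_i,\sin u_i)$. Then
$$\langle\Theta(u),\Theta(u')\rangle=\prod_i\cos^2\frac{u_i-u_i'}2=\mathbb E\cos\langle\omega,u-u'\rangle,$$
where the $\omega_i$ are independent and equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Differentiating gives
$$\|D^j\Theta(u)[v_1,\dots,v_j]\|^2=\mathbb E\prod_{i\le j}\langle\omega,v_i\rangle^2.$$
For unit vectors and $j\le4$, this is at most $C$ because $\omega$ is subgaussian. For $j=1$ it equals $1/2$. The product formula also gives $\langle\Theta(u),\Theta(u')\rangle\le e^{-d(u,u')^2/4}$.

Fix a small constant $\alpha\le1/10$. Take an $\alpha$-net of $\mathbb T^p$ in the $\ell_1$ distance and an $\alpha$-net of the unit sphere. Consider the vectors $D^j\Theta(u)[v_1,\dots,v_j]$ for $j\le4$ and the differences $\Theta(u)-\Theta(u')$, with all arguments in these nets. There are $\exp(O(p\log p))$ of them. By the Johnson–Lindenstrauss lemma [16], some linear map $\Pi$ into dimension $O(p\log p)$ preserves all their norms within a factor of two. Put $\Psi=\Pi\Theta$, padded with zeros if necessary.

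Let $M_j=\sup\|D^j\Psi\|$. For unit vectors $v_1,\dots,v_j$, the map $E(u)=D^j\Psi(u)[v_1,\dots,v_j]$ is a trigonometric polynomial of degree at most one in each coordinate. Thus
$$\partial_iE(u)=\tfrac12\big(E(u+\tfrac\pi2\mathbf e_i)-E(u-\tfrac\pi2\mathbf e_i)\big),$$
so $E$ is $M_j$-Lipschitz in the $\ell_1$ distance. Rounding all arguments to the nets gives $M_j\le C+5\alpha M_j$. Hence $M_j\le C$, uniformly in $\alpha$.

The same rounding gives $\|D\Psi(u)v\|\ge1/(2\sqrt2)-C\alpha\ge1/4$ for unit $v$. Taylor's theorem now proves the last inequality of the lemma for $d(u,u')\le c_1$, where $c_1$ does not depend on $\alpha$. For larger distances, $\|\Theta(u)-\Theta(u')\|\ge c_2$, and rounding gives $\|\Psi(u)-\Psi(u')\|\ge c_2/2-C\alpha\ge c_2/4$. ∎

**Lemma 4.** *There is an absolute $r_0>0$ such that every $w$ at distance less than $r_0$ from $\Psi(\mathbb T^p)$ has a unique nearest point $\Psi(\mathsf u(w))$. The map $\mathsf u$ is smooth, its first three derivatives are bounded by $C$, and $d(\mathsf u(w),u)\le C\|w-\Psi(u)\|$ whenever $\|w-\Psi(u)\|<r_0$.*

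*Proof.* Suppose $\|w-\Psi(u)\|<r_0$. Any nearest point $\Psi(u')$ satisfies $\|\Psi(u')-\Psi(u)\|\le2\|w-\Psi(u)\|$. For small $r_0$, Lemma 3 gives $d(u',u)\le C\|w-\Psi(u)\|$.

On the ball of radius $Cr_0$ about $u$, the Hessian of $\frac12\|\Psi(\cdot)-w\|^2$ is at least $(\frac1{16}-Cr_0)I\succeq\frac1{32}I$. This proves uniqueness. The implicit function theorem applied to $D\Psi(\mathsf u)^\top(\Psi(\mathsf u)-w)=0$ proves smoothness. Differentiating this identity up to three times involves only the inverse of that Hessian and the derivatives of $\Psi$ up to order four. All of these are bounded by $C$. ∎

Define $F(w)$ to be $\Psi(2\mathsf u(w))$ times a smooth cutoff of $\|w-\Psi(\mathsf u(w))\|^2$, extended by zero. The cutoff equals one at distance at most $r_0/2$ from the embedded torus and vanishes at distance at least $3r_0/4$. Then $F:\mathbb R^N\to\mathbb R^N$ is smooth, and $F$ and its first three derivatives are bounded by $C$.

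### Part B. The lower level

Let $n=\lceil6\log_2p\rceil$, $q=nN$ and $y=(y_1,\dots,y_n)$. Define the residuals
$$e_1=y_1-\Psi(x),\qquad e_t=y_t-F(y_{t-1})\quad(2\le t\le n).$$
Let $h(e)=\sqrt{1+\|e\|^2}-1$, $b=1+\sup\|F\|$ and $W=1+6bn/r^2$. For $1\le j\le n$, put
$$g_j=-bj+W\sum_{t<j}h(e_t)+h(e_j)+\sum_{t>j}h(y_t).$$
The first three derivatives of each $g_j$ are bounded by $L=CWn$. Take their soft minimum
$$\tilde g=-\frac1\beta\log\sum_je^{-\beta g_j},\qquad\beta=n(L+1)W^2.$$

The second and third derivatives of $\tilde g$ are bounded by $C\beta^2L^3$. Also $\tilde g(x,0)\le g_1(x,0)\le C$ and $\inf\tilde g\ge-bn-\log n$. Thus $g=\tilde g/\Xi$ satisfies Assumption 1 for some $\Xi\ge1$ that is polynomial in $\log p$. Choose the exponent in $\epsilon=(\log p)^{-C}$ so that $\epsilon\le(\Xi W)^{-2}$.

**Lemma 5.** *Every $\epsilon$-SOSP of $g$ satisfies $\sum_t\|e_t\|^2\le r^2$.*

*Proof.* At such a point, $\|\nabla_y\tilde g\|\le1/W$ and $\nabla^2_{yy}\tilde g\succeq-I$. With probability weights $\lambda_i\propto e^{-\beta g_i}$,
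$$\nabla_{yy}^2\tilde g=\sum_i\lambda_i\nabla^2_{yy}g_i-\beta\sum_i\lambda_i(\nabla_yg_i-\nabla_y\tilde g)(\nabla_yg_i-\nabla_y\tilde g)^\top.$$
Let $j$ minimize $g_j$ at this point, so that $\lambda_j\ge1/n$. The Hessian condition gives
$$\|\nabla_yg_j-\nabla_y\tilde g\|^2\le n(L+1)/\beta=W^{-2}.$$
Hence $\|\nabla_yg_j\|\le2/W$.

The block $y_j$ enters $g_j$ only through $h(e_j)$. Therefore $\|e_j\|/\sqrt{1+\|e_j\|^2}\le2/W$. As $W\ge5$, this implies $(W-1)h(e_j)<1$.

Since $h$ is $1$-Lipschitz, $|h(e_{i+1})-h(y_{i+1})|\le b-1$. For every $i<n$ we thus have
$$(W-1)h(e_i)-2b\le g_{i+1}-g_i\le(W-1)h(e_i)-1.$$
If $j<n$, the upper bound contradicts the minimality of $g_j$. So $j=n$. Summing the lower bounds, using $g_n\le g_1$ and adding the bound on $h(e_n)$ gives
$$\sum_{t\le n}h(e_t)\le\frac{2bn}{W-1}=\frac{r^2}3.$$
Finally, $\|e\|^2\le3h(e)$ whenever $h(e)\le1$. ∎

### Part C. The upper levels

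Let $\Omega=\{(x,y):\sum_t\|e_t\|^2<4r^2\}$, with $r\le r_0/4$. On $\Omega$, induction on $t$ shows that $u_t=\mathsf u(y_t)$ is defined and that $F(y_t)=\Psi(2u_t)$. Lemma 4 gives $d(u_1,x)\le Cr$ and $d(u_t,2u_{t-1})\le Cr$.

Let $\Delta_t\in\mathbb R^p$ be the shortest representative of $u_t-2u_{t-1}$. For small $r$ it is a smooth function on $\Omega$. Define
$$U=u_1+\sum_{t=2}^n2^{1-t}\Delta_t\in\mathbb T^p.$$
In local coordinates the sum telescopes, and $U=2^{1-n}u_n+\text{const}$. Therefore
$$d(U,x)\le Cr,\qquad\|DU\|,\|D^2U\|\le Cp^{-6}. \tag{6}$$

Let $\chi\in[0,1]$ be a smooth function of $r^{-2}\sum_t\|e_t\|^2$ that equals one on $[0,1]$ and zero on $[2,\infty)$. The block structure bounds the first two derivatives of $(e_1,\dots,e_n)$ by $C$. The first two derivatives of $\chi$ are thus bounded in terms of $r$ alone.

Call a smooth $\psi:\mathbb T^p\to[-1,1]$ *admissible* if $\|\nabla\psi\|\le p^6$ and $\|\nabla^2\psi\|\le p^{12}$. By (6), there is $c_0=c_0(r)\in(0,1/2]$ such that
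$$f_\psi=c_0\big(1+\chi\,\psi(U)\big),$$
extended by $c_0$ outside $\Omega$, meets the requirements of Theorem 2 for every admissible $\psi$. By Lemma 5, $\chi=1$ at every $\epsilon$-SOSP.

### Part D. The Lipschitz bound

Draw $a$ uniformly from $\{\pm1\}^p$ and take $\psi_a(u)=\cos\langle a,u\rangle$, which is admissible. Write its hyperobjective as $c_0(1+\varphi_a)$, where $|\varphi_a|\le1$.

The follower is independent of $a$, and $\mathbb E_a|\langle a,w\rangle|\le\|w\|$ for every fixed $w$. By (6), for every $x$,
$$\mathbb E_a|\varphi_a(x)-\cos\langle a,x\rangle|\le Cr+2\zeta\le0.1,$$
provided $r$ and $\zeta$ are small.

Draw $x$ independently and uniformly from $[0,100\pi]^p$, and put $x'=x+\pi a/p$. The laws of $(a,x)$ and $(a,x')$ are within total variation distance $0.01$. Moreover, $\cos\langle a,x'\rangle=-\cos\langle a,x\rangle$ and $\mathbb E|\cos\langle a,x\rangle|=2/\pi$. Hence
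$$\mathbb E|\varphi_a(x)-\varphi_a(x')|\ge4/\pi-0.1-0.12>1.$$
Since $\|x-x'\|=\pi/\sqrt p$, part (a) follows.

### Part E. The query bound

**The random instance.** Partition $\mathbb T^p$ into cubes of side $2\pi/p$. Take $p^2$ copies of this grid, shifted by $2\pi jp^{-3}(1,\dots,1)$ for $0\le j<p^2$. Index all their cells by $i$, and let $o_i$ be the center of cell $i$.

Let $\vartheta_i\in[0,1]$ be a product of smooth one-dimensional cutoffs, compactly supported in the interior of cell $i$. It equals one at distance at least $p^{-3}$ from the walls, and it satisfies $\|\nabla\vartheta_i\|\le Cp^{7/2}$ and $\|\nabla^2\vartheta_i\|\le Cp^7$. Each coordinate of a point is within $p^{-3}$ of a wall in at most one grid. Thus, for every $u$,
$$p^2-p\le\sum_i\vartheta_i(u)^2\le\sum_i\vartheta_i(u)\le p^2. \tag{7}$$

Draw $a\sim N(0,I_N)$ and independent $\gamma_i\sim N(0,1)$. Define
$$X_i=\frac{\langle a,\Psi(o_i)\rangle}{\sqrt N}+p\gamma_i,\qquad A(u)=p^{-2}\sum_i\vartheta_i(u)X_i,\qquad\psi=\sin A.$$
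There are $p^{p+2}$ cells and $\operatorname{Var}X_i\le2p^2$. So $\max_i|X_i|\le p^2$ with probability at least $1-e^{-p}$. On this event $\|\nabla\psi\|\le Cp^{11/2}$ and $\|\nabla^2\psi\|\le Cp^{11}$, so $\psi$ is admissible. We analyze the full Gaussian law, always stopping the algorithm with some certificate after at most $p^2$ queries, and discard the exceptional event at the end.

**What the algorithm learns.** Outside $\Omega$, the function $f_\psi$ is locally constant. Near a point of $\Omega$, it is determined by the $X_i$ of the at most $p^2$ open cells containing $U$. Reveal these values at each query. The final set $\mathcal O$ of observed cells has size at most $p^4$.

Condition on the algorithm's random seed and observations. The queries are determined by earlier observations, so adaptivity does not alter the Gaussian likelihood. The unobserved $\gamma_i$ remain independent standard Gaussians, independent of $a$. The posterior law of $a$ is $N(\hat a,\Sigma)$, where
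$$\Sigma^{-1}=I+\frac1{Np^2}\sum_{i\in\mathcal O}\Psi(o_i)\Psi(o_i)^\top.$$
Consequently,
$$0\preceq\Sigma\preceq I,\qquad\operatorname{tr}(I-\Sigma)\le Cp^2/N=o(p),\qquad\mathbb E\|\hat a\|^2=\mathbb E\operatorname{tr}(I-\Sigma)=o(p). \tag{8}$$

**The residual correlates with what remains unknown.** Let $x_1,\dots,x_l$ be the output. Put $V=\frac1l\sum_j\nabla\Phi^\delta(x_j)$ and $D=D\Psi(x_1)$.

Make three auxiliary draws: a uniform point $x'$ from the list, a vector $\theta\sim N(0,I_p/p)$, and the follower's response $Y$ at $x=x'+\delta\theta$. Given the seed and observations, these draws are independent of the instance. Evaluate $\chi$ and $U$ at $(x,Y)$. Differentiating the Gaussian density gives
$$V=\frac{c_0p}\delta\,\mathbb E_{\rm aux}\big[\theta\,\chi\sin A(U)\big],\qquad\|V\|\le\frac{\sqrt p}{\delta}. \tag{9}$$

Condition also on the auxiliary draws, and suppose $\chi>0$. Put $\phi=p^{-2}\sum_{i\notin\mathcal O}\vartheta_i(U)\Psi(o_i)$. Then $(a,A(U))$ is jointly Gaussian, with cross-covariance $\Sigma\phi/\sqrt N$. Let $\bar A$ and $\nu$ be the conditional mean and variance of $A(U)$. Gaussian integration by parts yields the conditional identity
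$$\mathbb E\big[(a-\hat a)\sin A(U)\big]=N^{-1/2}e^{-\nu/2}\cos(\bar A)\,\Sigma\phi.$$
Set $w=\chi e^{-\nu/2}\cos(\bar A)\phi$, with $w=0$ when $\chi=0$. Then $\|w\|\le C$, and
$$\mathbb E\langle DV,a-\hat a\rangle=\frac{c_0p}{\delta\sqrt N}\,\mathbb E\langle\Sigma D\theta,w\rangle. \tag{10}$$

We next show that $w$ is close to $e^{-1/2}\Psi(x)$. The follower fails with probability at most $\zeta$. Suppose it succeeds and $U$ lies in an observed cell $i$. Then
$$d(x,o_i)\le Cr+\pi/\sqrt p\le\delta/2,$$
provided $r$ is small relative to $\delta$. When $\|\theta\|\le2$, this confines $\theta$ to a single ball of radius $1/2$. Any such ball has probability at most $e^{-cp}$, and so does the event $\|\theta\|>2$. A union bound over $\mathcal O$ shows that this case has probability $o(1)$.

In the remaining case, (6) and (7) give
$$\chi=1,\qquad\|\phi-\Psi(x)\|\le Cr+o(1),\qquad\bar A=\frac{\langle\hat a,\phi\rangle}{\sqrt N},\qquad\nu=\frac{\phi^\top\Sigma\phi}N+p^{-2}\sum_i\vartheta_i(U)^2=1+o(1).$$
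By (8), $\mathbb E\|\hat a\|^2/N=o(1)$. Combining the three cases,
$$\big(\mathbb E\|w-e^{-1/2}\Psi(x)\|^2\big)^{1/2}\le C(r+\sqrt\zeta)+o(1). \tag{11}$$

Since $\|x'-x_1\|\le\delta$, Taylor's theorem gives
$$\|\Psi(x)-\Psi(x')-\delta D\theta\|\le C\delta^2(\|\theta\|+\|\theta\|^2).$$
The vector $\theta$ is centered and independent of $(x',\Sigma,D)$. Lemma 3 and (8) therefore yield
$$\mathbb E\langle\Sigma D\theta,\Psi(x)\rangle\ge\frac\delta p\,\mathbb E\operatorname{tr}(D^\top\Sigma D)-C\delta^2\ge\frac\delta{16}-C\delta^2-o(1).$$
Choose $\delta$ small, then $r$ and $\zeta$ small, and then $p$ large. Together with (11), this gives $\mathbb E\langle\Sigma D\theta,w\rangle\ge\delta/40$. By (10),
$$\mathbb E\big[\|V\|\,\|D^\top(a-\hat a)\|\big]\ge\frac{c_0p}{40\sqrt N}.$$

Given the seed and observations, $D^\top(a-\hat a)$ is a centered Gaussian in $\mathbb R^p$ with covariance at most $CI$. By Gaussian concentration and (9), the event that its norm exceeds $C'\sqrt p$ contributes only an exponentially small amount, for a suitable constant $C'$. Hence
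$$\mathbb E\|V\|\ge c\sqrt{p/N}\ge c/\sqrt{\log p}.$$
By (9), inadmissible instances contribute at most $e^{-p}\sqrt p/\delta$ to this expectation. Some admissible instance therefore has expected residual at least $c/\sqrt{\log p}$. This proves (b). ∎

## Appendix C: Details of the Illustrative Example

The functions in (1) satisfy the smoothness assumption of [22], and $f\ge1$. Put $\varrho=\sqrt{1+\|y\|^2}$. The lower-level Hessian has eigenvalue $1-2/\varrho^3$ along $y$ and eigenvalue $1-2/\varrho$ perpendicular to $y$. Stationarity means $x=(1-2/\varrho)y$.

A stationary point with positive semidefinite Hessian has $\varrho\ge2$. For $x\ne0$ there is exactly one such point. For $x=0$ these points form a circle on which $g$ is constant. Since $g(x,\cdot)$ is coercive, they are all global minimizers. Thus every saddle is strict.

Now suppose $H+\mu I\succeq0$ and $\mu\le1/3$. Then $\varrho\ge3/2$. The augmented hypergradient of [22] is $(H+\mu I)^{-1}y/\varrho$, with the inverse taken along $y$. Its norm is
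$$\frac{\|y\|/\varrho}{1-2/\varrho^3+\mu}\ge\frac{\sqrt5/3}{4/3}>\frac12.$$
Theorem 1 of [22] evaluates this vector at such points and takes $\mu_t\to0$. On this example, its convergence metric stays above $1/4$ for all large $t$, whichever algorithm generates the iterates.
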